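\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\F}{\mathcal F}
\newcommand{\M}{\mathcal M}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{On the Consistency of the Uncorrected Generalized Cepstral Estimator: Sample Sizes and Tilings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For Gaussian signals, the periodogram-based estimator of the generalized cepstral coefficients needs a multiplicative correction. We ask whether any signal makes the correction unnecessary. None does: the uncorrected estimator, and with it the raw periodogram, is inconsistent for every signal with a nonzero spectral density, random or deterministic. Consistency along a sequence of sample sizes is nevertheless possible, and we characterize it for the integral form of the estimator. For time series, it can occur exactly when the ratios of the sample sizes accumulate only at $0$, $1$ and $\infty$. For strictly stationary random fields observed on dilates of a window, it can occur exactly when the window tiles space by translations.
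\end{abstract}

\section{Introduction}

Let $y_0,\dots,y_{N-1}$ be observations of a stationary signal with spectral density $\Phi$, and fix $\alpha\in(0,1)$. The generalized cepstral coefficients \cite{Tokuda} are $m_k=(a_k-\delta_{k,0})/\alpha$, where
\[
a_k=\int_0^{2\pi}e^{ik\theta}\,\Phi(\theta)^\alpha\,\frac{\mathrm d\theta}{2\pi}.
\]
The simplest estimator substitutes the periodogram for $\Phi$. Zhu and Zorzi \cite{ZZ} showed that, for Gaussian signals with weakly correlated spectral components, the resulting estimate of $a_k$ converges to $\Gamma(1+\alpha)a_k$. It must therefore be corrected.

The constant $\Gamma(1+\alpha)$ is a moment of the exponential law and comes from the Gaussian model. Is there a signal for which \emph{no} correction is needed? A signal whose periodogram converges to $\Phi$ would be one. We are thus also asking whether the textbook statement that the periodogram is inconsistent has exceptions.

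The statistical literature treats settings in which the Fourier transform of the data is asymptotically Gaussian. Nonlinear functionals of the periodogram of linear processes are studied in \cite{FMS}, and its powers in \cite{PL}. Peligrad and Wu \cite{PW} proved asymptotic normality at almost every frequency for ergodic processes with finite variance whose conditional mean given the remote past vanishes; see \cite{PZ} for random fields. These results give inconsistency within their classes. As we shall see, outside those classes the limit law can be entirely different.

The closest deterministic results concern ultraflat polynomials. These have $N$ coefficients of modulus one, and their modulus is $(1+o(1))\sqrt N$ uniformly on the unit circle. Answering a question of Chase, Erd\'elyi \cite{Er25} proved that the partial sums of a power series with unimodular coefficients are not ultraflat. His proof uses uniform flatness, and rests on his solution \cite{Er01} of Saffari's conjecture that the normalized phase derivative of ultraflat polynomials is asymptotically uniformly distributed.

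We answer the question without assumptions on the distribution or the dependence of the data.
\begin{itemize}
\item No signal with $\Phi\not\equiv0$ makes the uncorrected estimator consistent. Infinitely often, its mean misses $a_0$ by a fixed fraction that does not depend on the signal. This also strengthens \cite{Er25} from uniform flatness to flatness in measure, with a uniform gap and without unimodularity.
\item For every $\Phi$, there are ergodic processes whose raw periodogram converges to $\Phi$ along a set of sample sizes. We determine the possible sets. For instance, $\{j!\}$ is possible and $\{2^j\}$ is not.
\item For strictly stationary fields observed on dilates of a window $\Omega\subset\R^d$, convergence along some sequence of dilates is possible if and only if $\Omega$ tiles $\R^d$ by translations. It is possible for a regular hexagon, and impossible for a disc or a triangle.
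\end{itemize}
The common mechanism is that, when the periodogram is accurate, the energy at a typical frequency comes from a single location in the window.

Sections~\ref{sec:notation} and \ref{sec:problem} contain the notation and the problem. Section~\ref{sec:never} proves the general inconsistency theorem. Section~\ref{sec:sizes} classifies the sets of sample sizes, and Section~\ref{sec:tiles} classifies the windows. Section~\ref{sec:end} lists what remains open.

\section{Notation and Second-Order Facts}\label{sec:notation}

Let $\T=\R/2\pi\Z$ and $\Z_N^d=\{0,\dots,N-1\}^d$. We write $\mu$ for the normalized Lebesgue measure on $\T^d$, and $\mu_N$ for the uniform probability on the grid $(2\pi/N)\Z_N^d$. Norms $\|\cdot\|_p$ of functions on $\T^d$ refer to $\mu$, and $\|\cdot\|$ is the norm of $L^2(\R^d)$. By Parseval's identity, a trigonometric polynomial with frequencies in a translate of $\Z_N^d$ has the same $L^2$ norm under $\mu$ and $\mu_N$.

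On any probability space, and for $0<\alpha\le1$,
\begin{equation}\label{cont}
\E\big||U|^{2\alpha}-|V|^{2\alpha}\big|\le\|U-V\|_2^\alpha\,(\|U\|_2+\|V\|_2)^\alpha .
\end{equation}
This follows from $|s^\alpha-t^\alpha|\le|s-t|^\alpha$ and the inequalities of Jensen and Cauchy--Schwarz.

\begin{assumption}\label{ass}
The $y_t$ are square-integrable complex random variables, and one of the following holds.
\begin{itemize}
\item[(A)] $t\in\Z^d$, and $c_k=\E\,y_{t+k}y_t^*$ does not depend on $t$.
\item[(B)] $d=1$, $y_t=0$ for $t<0$, and $c_k=\lim_N N^{-1}\sum_{t=0}^{N-1}\E\,y_{t+k}y_t^*$ exists for every $k$.
\end{itemize}
Write $c_k=\int e^{i\ip k\theta}\dd F$, and let $\Phi$ be the density, with respect to $\mu$, of the absolutely continuous part of the spectral measure $F$. We assume that $\int\Phi\dd\mu>0$.
\end{assumption}

Case (B) covers the quasi-stationary signals of system identification \cite{Ljung}, including deterministic ones. In both cases $F$ may have a singular part. An \emph{ergodic} field is always understood to be strictly stationary.

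Let $\mathcal R$ be the space of compactly supported Riemann integrable functions on $\R^d$. For $h\in\mathcal R$ and $L>0$, put
\[
Y_L(h)(\theta)=L^{-d/2}\sum_{t\in\Z^d}h(t/L)\,y_t\,e^{-i\ip t\theta}.
\]
Let $D=\R^d$ in case (A) and $D=[0,\infty)$ in case (B). For every continuous $\phi$,
\begin{equation}\label{second}
\lim_{L\to\infty}\E\int\phi\,|Y_L(h)|^2\dd\mu=\int_D|h|^2\dd x\int\phi\dd F .
\end{equation}
Indeed, for $\phi=e^{i\ip k\theta}$ the expectation equals $L^{-d}\sum_th((t+k)/L)h(t/L)^*\,\E\,y_{t+k}y_t^*$. This has the stated limit when $h$ is a step function; in case (B), the terms at the jumps are negligible because $\E|y_t|^2=o(t)$. For general $h$, choose step functions $g,r$ with $|h-g|\le r$ and $\|r\|$ small. Finally, approximate $\phi$ uniformly by trigonometric polynomials.

\section{Problem Statement}\label{sec:problem}

A \emph{window} is a bounded set $\Omega\subset\R^d$ whose boundary has measure zero and whose measure $|\Omega|$ is positive. The periodogram of the data in $L\Omega$ is
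\[
\hat\Phi_{L\Omega}=|Y_L(\one_\Omega)|^2/|\Omega| .
\]
For $\Omega=[0,1)^d$ and $L=N$ this is the usual periodogram $\hat\Phi_N$. We consider two uncorrected estimators of $a_k=\int e^{i\ip k\theta}\Phi^\alpha\dd\mu$:
\[
\hat a_k(N)=\int e^{i\ip k\theta}\hat\Phi_N^\alpha\dd\mu_N,\qquad
\tilde a_k(L\Omega)=\int e^{i\ip k\theta}\hat\Phi_{L\Omega}^\alpha\dd\mu .
\]
The estimator of $m_k$ in \cite{ZZ}, before correction, is $(\hat a_k-\delta_{k,0})/\alpha$. The integral form $\tilde a_k$ is the limit of $\hat a_k$ under zero padding, and it makes sense for any window. For the cube we write $\tilde a_k(N)$.

\begin{definition}
An estimator is \emph{consistent along} a sequence of sample sizes or dilates if, along that sequence, it converges in probability to $a_k$ for every $k\in\Z^d$.
\end{definition}

The index $k=0$ is included because, for white noise, a multiplicative error is visible nowhere else. By \eqref{second}, the functions $\hat\Phi_{L\Omega}^\alpha$ are bounded in $L^{1/\alpha}(\mathbb P\otimes\mu)$ as $L\to\infty$, hence uniformly integrable. Thus consistency of $\tilde a$ implies $\E\,\tilde a_k\to a_k$. Likewise, $\tilde a$ is consistent whenever the periodogram converges to $\Phi$ in $(\mathbb P\otimes\mu)$-measure.

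\begin{problem}
Decide whether some signal makes the uncorrected estimator consistent. If none does, find the sets of sample sizes and the windows along which consistency is still possible.
\end{problem}

\section{Inconsistency for Arbitrary Signals}\label{sec:never}

This section proves two theorems. The first settles the first part of the problem.

\begin{theorem}\label{thm:gap}
There is a constant $\kappa=\kappa(\alpha,d)<1$ such that, under Assumption~\ref{ass},
\begin{equation}\label{gap}
\limsup_{N\to\infty}\,\min\{\E\,\tilde a_0(N),\,\E\,\tilde a_0(2N)\}\le\kappa a_0,\qquad
\liminf_{N\to\infty}\E\,\hat a_0(N)\le\kappa a_0 .
\end{equation}
In particular, none of $\hat a$, $\tilde a$ and $\hat\Phi_N$ is consistent as $N\to\infty$.
\end{theorem}

The second shows that consistency on one window fixes the bias on every smaller window.

\begin{theorem}\label{thm:law}
Under Assumption~\ref{ass}, suppose that $\tilde a$ is consistent along $L_j\Omega$, where $L_j\to\infty$. Then, for every window $\Omega'\subset\Omega$ and every $k$,
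\[
\E\,\tilde a_k(L_j\Omega')\longrightarrow\big(|\Omega'|/|\Omega|\big)^{1-\alpha}a_k .
\]
\end{theorem}

As in the annealed limit theorem of \cite{PW}, we evaluate the Fourier transform at a random frequency. The limit is now unknown, and we retain only two of its properties.

\subsection{Local models}

\begin{definition}
A \emph{local model} is a linear map $Z$ from $L^2(\R^d)$ to the square-integrable complex random variables on some probability space, such that
\begin{itemize}
\item[(i)] $\E|Z(h)|^2\le\|h\|^2$;
\item[(ii)] $\M_Z(h):=\E|Z(h)|^{2\alpha}$ is unchanged when $h(x)$ is multiplied by $e^{i\ip\omega x}$, $\omega\in\R^d$.
\end{itemize}
The model is \emph{homogeneous} if $\M_Z$ is also invariant under translations of $h$.
\end{definition}

For a window $\Omega$, put $\rho_Z(\Omega)=\M_Z(\one_\Omega)/|\Omega|^\alpha$. Jensen's inequality gives $\rho_Z(\Omega)\le1$.

\begin{lemma}\label{lem:model}
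(a) Let Assumption~\ref{ass} hold, and let $\phi>0$ be continuous. Every sequence $L_j\to\infty$ has a subsequence along which, for some local model $Z$,
\begin{equation}\label{limit}
\E\int\phi\,|Y_L(h)|^{2\alpha}\dd\mu\longrightarrow\M_Z(h)\int\phi\,\Phi^\alpha\dd\mu\qquad\text{for all }h\in\mathcal R .
\end{equation}
If $y$ is strictly stationary, then $Z$ is homogeneous.

(b) Every sequence of local models $Z_j$ has a subsequence along which $\M_{Z_j}\to\M_Z$ pointwise, for some local model $Z$. If the $Z_j$ are homogeneous, so is $Z$.
\end{lemma}

\begin{proof}
(a) Fix a countable $\mathbb Q(i)$-linear subspace $\mathcal R_0\subset\mathcal R$ that is dense in $L^2(\R^d)$. Under $\mathbb P\otimes\mu$, the families $(\theta,(Y_L(h)(\theta))_{h\in\mathcal R_0})$ are tight by \eqref{second}. Along a subsequence they converge in law to a family $(\theta,(X(h))_{h\in\mathcal R_0})$, where $\theta$ has law $\mu$ and $X$ is $\mathbb Q(i)$-linear. Fatou's lemma and \eqref{second} give
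\[
\E\big[\psi(\theta)|X(h)|^2\big]\le\|h\|^2\int\psi\dd F
\]
for every continuous $\psi\ge0$. The left side is the integral of $\psi$ against an absolutely continuous measure. Comparing densities, we obtain
\begin{equation}\label{cond}
\E\big[|X(h)|^2\mid\theta\big]\le\|h\|^2\,\Phi(\theta).
\end{equation}
Hence $X$ extends to a bounded linear map on $L^2(\R^d)$ that satisfies \eqref{cond}. In particular, $X(h)=0$ on $\{\Phi(\theta)=0\}$.

By uniform integrability, the left side of \eqref{limit} tends to $\E[\phi(\theta)|X(h)|^{2\alpha}]$ for $h\in\mathcal R_0$. By \eqref{cont} and \eqref{second}, the same holds for all $h\in\mathcal R$. Now change the probability by the density $\phi(\theta)\Phi(\theta)^\alpha/\int\phi\,\Phi^\alpha\dd\mu$, and set $Z(h)=X(h)/\sqrt{\Phi(\theta)}$. This gives \eqref{limit}, and \eqref{cond} gives (i).

Multiplying $h$ by $e^{i\ip\omega x}$ translates $Y_L(h)$ by $\omega/L$. Since $\phi$ is uniformly continuous, \eqref{limit} gives (ii) on $\mathcal R$. By \eqref{cont}, $\M_Z$ is continuous, so (ii) holds on $L^2(\R^d)$.

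Suppose that $y$ is strictly stationary. Let $h\in\mathcal R$ be continuous, let $s\in\R^d$, and put $s_L=\lfloor Ls\rfloor/L$ coordinatewise. At each frequency, $|Y_L(h(\cdot-s_L))|$ has the law of $|Y_L(h)|$. Moreover, $Y_L(h(\cdot-s_L)-h(\cdot-s))\to0$ in $L^2(\mathbb P\otimes\mu)$. Thus $\M_Z(h(\cdot-s))=\M_Z(h)$, and homogeneity follows by density.

(b) Take a subsequential limit in law of $(Z_j(h))_{h\in\mathcal R_0}$ and extend it as above. Fatou's lemma preserves (i). Uniform integrability and \eqref{cont} give pointwise convergence of $\M_{Z_j}$, which preserves the invariances.
\end{proof}

\subsection{Rigidity of an exact model}

The next lemma is the main tool. It is a counterpart of the uniform distribution theorem of \cite{Er01}, for any dimension and any window, and with no hypothesis of uniform flatness.

\begin{lemma}\label{lem:rigid}
Let $Z$ be a local model with $\rho_Z(\Omega)=1$. There are a random variable $\zeta$ with $|\zeta|^2=|\Omega|$ and a random point $\tau$, uniformly distributed in $\Omega$, such that for each $h\in L^2(\Omega)$,
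\begin{equation}\label{atom}
Z(h\one_\Omega)=\zeta\,h(\tau)\quad\text{almost surely.}
\end{equation}
Consequently, $\rho_Z(\Omega')=(|\Omega'|/|\Omega|)^{1-\alpha}$ for every window $\Omega'\subset\Omega$.
\end{lemma}

\begin{proof}
By (i), (ii) and the equality case of Jensen's inequality, for each $\omega\in\R^d$,
\begin{equation}\label{unimod}
|Z(e^{i\ip\omega x}\one_\Omega)|^2=|\Omega|\quad\text{almost surely.}
\end{equation}
Choose $R$ with $\Omega\subset[-R,R]^d$. For every multi-index $n$ we have $\E|Z(x^n\one_\Omega)|\le R^{|n|}|\Omega|^{1/2}$, so $C=\sum_n(2R)^{-|n|}|Z(x^n\one_\Omega)|$ is almost surely finite. Therefore
\[
f(w)=\sum_nZ(x^n\one_\Omega)\frac{(iw)^n}{n!},\qquad w\in\mathbb C^d,
\]
is almost surely entire, with $|f(w)|\le C\exp(2R\sum_l|w_l|)$.

For each real $\omega$, continuity of $Z$ gives $f(\omega)=Z(e^{i\ip\omega x}\one_\Omega)$ almost surely. By \eqref{unimod}, with probability one we have $|f|^2=|\Omega|$ on $\mathbb Q^d$, and hence on $\R^d$. The identity theorem then gives
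\[
f(w)\,\overline{f(\bar w)}=|\Omega|\qquad\text{for all }w\in\mathbb C^d .
\]
So $f$ has no zeros, and $f=e^g$ with $g$ entire. The real part of $g$ has a linear upper bound. By the Borel--Carath\'eodory inequality on complex lines through the origin, $g$ is affine. Since $|f|$ is constant on $\R^d$, we conclude that $f(w)=\zeta e^{i\ip w\tau}$ with $|\zeta|^2=|\Omega|$ and $\tau\in\R^d$. Comparing Taylor coefficients proves \eqref{atom} for polynomials $h$.

Property (i) now says that $\E|h(\tau)|^2\le|\Omega|^{-1}\int_\Omega|h|^2$ for every polynomial $h$. Taking high powers of the coordinates shows that $\tau\in[-R,R]^d$ almost surely. By the Weierstrass theorem the inequality extends to continuous $h$, so the law of $\tau$ is dominated by the uniform law on $\Omega$. Both are probability measures, hence they are equal. Both sides of \eqref{atom} are therefore continuous in $h\in L^2(\Omega)$, and \eqref{atom} follows by density. Finally, $h=\one_{\Omega'}$ gives $\M_Z(\one_{\Omega'})=|\Omega|^{\alpha-1}|\Omega'|$.
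\end{proof}

\subsection{Passage to the Fourier grid}

A periodogram can be constant on the grid and oscillate between grid points, so $\hat a_0(N)$ need not be close to $\tilde a_0(N)$. Averaging over neighboring sample sizes removes the difference.

\begin{lemma}\label{lem:grid}
Under Assumption~\ref{ass},
\[
\lim_{H\to\infty}\limsup_{n\to\infty}\Big|\frac1H\sum_{N=n}^{n+H-1}\E\,\hat a_0(N)-\E\,\tilde a_0(n)\Big|=0 .
\]
\end{lemma}

\begin{proof}
Put $g_n=\E\,\hat\Phi_n^\alpha$ and $\sigma=H^{-1}\sum_{N=n}^{n+H-1}\mu_N$. Constants $C$ depend only on the signal, $\alpha$ and $d$. By Jensen's inequality, $\|g_n\|_{1/\alpha}\le C$.

For fixed $H$, the samples in $\Z_{n+H}^d\setminus\Z_n^d$ have expected energy $o(n^d)$. By Parseval's identity on each grid and \eqref{cont}, the average in the statement equals $\int g_n\dd\sigma+o(1)$. The same two facts, applied to the coefficients $y_t(e^{-i\ip tu}-1)$, give
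\[
\int|g_n(\theta+u)-g_n(\theta)|\dd\sigma(\theta)\le C\min(1,n|u|)^\alpha .
\]
Fix an integer $R\ge1$, and let $G$ be the product Fej\'er kernel with frequencies $|k|_\infty<Rn$. Its mass outside $\{|u|_\infty\le1/(n\sqrt R)\}$ is $O(R^{-1/2})$. Thus
\begin{equation}\label{smooth}
\Big|\int g_n\dd\sigma-\int g_n\,(\sigma*G)\dd\mu\Big|\le CR^{-\alpha/2}.
\end{equation}

The $k$-th Fourier coefficient of $\sigma$ is $H^{-1}\#\{N\in[n,n+H):k\in N\Z^d\}$. Two distinct integers in $[n,n+H)$ have least common multiple greater than $n^2/H$. Hence, for $n\ge RH$, this coefficient is $0$ or $1/H$ whenever $0<|k|_\infty<Rn$. It is nonzero for at most $H(2R+1)^d$ such $k$. It follows that
\[
\|\sigma*G-1\|_\infty\le(2R+1)^d,\qquad\|\sigma*G-1\|_2^2\le(2R+1)^d/H .
\]
So $\|\sigma*G-1\|_{1/(1-\alpha)}\to0$ as $H\to\infty$, uniformly in $n\ge RH$. By H\"older's inequality, we may then replace $\sigma*G$ by $1$ in \eqref{smooth}, with an error that vanishes as $H\to\infty$. Since $\int g_n\dd\mu=\E\,\tilde a_0(n)$ and $R$ is arbitrary, the lemma follows.
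\end{proof}

\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Let $\kappa$ be the supremum of $\min\{\rho_Z([0,1)^d),\rho_Z([0,2)^d)\}$ over all local models. It is attained, by Lemma~\ref{lem:model}(b). If $\rho_Z([0,2)^d)=1$, then Lemma~\ref{lem:rigid} gives $\rho_Z([0,1)^d)=2^{-d(1-\alpha)}$. Hence $\kappa<1$. Lemma~\ref{lem:model}(a) with $\phi=1$ now gives the first inequality in \eqref{gap}. In particular $\liminf_n\E\,\tilde a_0(n)\le\kappa a_0$, and Lemma~\ref{lem:grid} gives the second inequality. Since $a_0>0$, Fatou's lemma excludes convergence in probability to $a_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
Let $\phi$ be a strictly positive trigonometric polynomial. Consistency gives $\E\int\phi\,\hat\Phi_{L_j\Omega}^\alpha\dd\mu\to\int\phi\,\Phi^\alpha\dd\mu$. So every model obtained from a subsequence by Lemma~\ref{lem:model}(a) has $\rho_Z(\Omega)=1$. By Lemma~\ref{lem:rigid},
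\[
\E\int\phi\,\hat\Phi_{L_j\Omega'}^\alpha\dd\mu\longrightarrow(|\Omega'|/|\Omega|)^{1-\alpha}\int\phi\,\Phi^\alpha\dd\mu .
\]
Every exponential $e^{i\ip k\theta}$ is a linear combination of such $\phi$.
\end{proof}

\begin{remark}[Individual sequences]
Almost every path of an ergodic time series satisfying (A) satisfies (B) on $t\ge0$, with the same $F$. Thus $\liminf_N\hat a_0(N)\le\kappa a_0$ almost surely.

More generally, let $y_t$ be any complex numbers with $N^{-1}\sum_{t=0}^{N-1}|y_t|^2\to1$, and let $S_N(z)=\sum_{t=0}^{N-1}y_tz^t$. Formula \eqref{second} still holds for $\phi=1$, with total mass one. So the map $X$ in the proof of Lemma~\ref{lem:model} is itself a local model. Consequently, for $0<p<2$,
\[
\limsup_{N\to\infty}\min\Big\{\frac{\|S_N\|_p}{\sqrt N},\frac{\|S_{2N}\|_p}{\sqrt{2N}}\Big\}\le\kappa(p/2,1)^{1/p}<1 .
\]
This contains the theorem of \cite{Er25}.
\end{remark}

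\begin{remark}[An explicit constant]\label{rem:explicit}
For strictly stationary time series, the second inequality in \eqref{gap} holds with $1-\min(\alpha,1-\alpha)/1350$ in place of $\kappa$. To see this, take a model from Lemma~\ref{lem:model}(a) with $\phi=1$ and integer $L_j$. Put $\xi_I=|Z(\one_I)|/|I|^{1/2}$ for the six intervals $I\subset[0,3]$ with integer endpoints.

Suppose that all $|\xi_I-1|\le1/15$, so that all $|\xi_I^2-1|<1/7$. Regard $Z(\one_{[l-1,l)})$, $l=1,2,3$, as vectors in $\R^2$. By polarization, their Gram matrix differs from the identity by less than $1/7$, $2/7$ and $4/7$ on the successive diagonals. It is then invertible, which is impossible for three planar vectors. Hence $\E(\xi_I-1)^2\ge1/1350$ for some $I$. The claim follows from the elementary inequality
\[
\xi^{2\alpha}\le1+\alpha(\xi^2-1)-\min(\alpha,1-\alpha)(\xi-1)^2,\qquad\xi\ge0,
\]
together with homogeneity and Lemma~\ref{lem:grid}.
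\end{remark}

\section{The Case of Selected Sample Sizes}\label{sec:sizes}

Call an infinite set $\mathcal N$ of positive integers \emph{separated} if the following holds: whenever $N_j,N_j'\in\mathcal N$ tend to infinity and $N_j'/N_j$ has a limit in $(0,\infty)$, that limit is $1$.

\begin{theorem}\label{thm:sizes}
Let $d=1$, let $\Phi\in L^1(\T)$ be nonnegative with positive integral, and let $\mathcal N$ be infinite. The following are equivalent.
\begin{itemize}
\item[(a)] Some signal satisfying Assumption~\ref{ass}, with density $\Phi$, makes $\tilde a$ consistent along $\mathcal N$.
\item[(b)] $\mathcal N$ is separated.
\item[(c)] There is a zero-mean ergodic process with spectral measure $\Phi\dd\mu$ such that, almost surely as $N\to\infty$ in $\mathcal N$,
\[
\|\hat\Phi_N-\Phi\|_1\to0,\qquad\tilde a_k(N)\to a_k,\qquad\hat a_k(N)\to a_k\quad\text{for all }k .
\]
\end{itemize}
\end{theorem}

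The process in (c) is a filtered chirp. Fix an irrational $\beta$, let $(\xi_1,\xi_2)$ be uniform on $(\R/\Z)^2$, and put
\begin{equation}\label{chirp}
x_t=\exp\big\{2\pi i\big(\xi_1+t\xi_2+\beta t(t-1)/2\big)\big\}.
\end{equation}
This is an uncorrelated sequence with zero mean and unit variance. It is generated by the skew shift $(\xi_1,\xi_2)\mapsto(\xi_1+\xi_2,\xi_2+\beta)$, which is ergodic \cite{Furstenberg}. The flatness of a chirp whose rate is matched to its length is classical \cite{Littlewood,Schmidt}, as is the use of continued fractions for quadratic sums \cite{HL}. We need one rate that is matched to infinitely many lengths.

\begin{lemma}\label{lem:chirp}
Let $p_j/q_j$ be the convergents of $\beta$. Let $j\to\infty$ through indices along which $q_j/q_{j-1}\to\infty$ and $q_{j+1}/q_j\to\infty$, and let $N/q_j\to1$. Then the periodogram of \eqref{chirp} satisfies $\int|\hat\Phi_N-1|\dd\mu\to0$ and $\int|\hat\Phi_N-1|\dd\mu_N\to0$, uniformly in $(\xi_1,\xi_2)$.
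\end{lemma}

\begin{proof}
Write $Q=q_j$ and $q=q_{j-1}$. The Fourier coefficients of $\hat\Phi_Q$ are the sample covariances $\hat c_k=Q^{-1}\sum_{t=0}^{Q-1-k}x_{t+k}x_t^*$ and their conjugates. We have $\hat c_0=1$ and
\[
|\hat c_k|=\frac{|\sin\pi\beta k(Q-k)|}{Q\,|\sin\pi\beta k|},\qquad1\le k<Q .
\]
Let $r\in(-Q/2,Q/2]$ be the residue of $kp_j$ modulo $Q$. The map $k\mapsto r$ is injective, and $r\ne0$. Since $|\beta-p_j/Q|<1/(Qq_{j+1})$, we have $k\beta\equiv(r+\eta)/Q$ modulo $1$, with $|\eta|\le Q/q_{j+1}\to0$. For large $j$ the denominator above is therefore at least $|r|$, and $|\hat c_k|\le1/|r|$.

Now fix $r$. Since $p_jq\equiv\pm1$ modulo $Q$, for large $j$ either $k=|r|q$ or $Q-k=|r|q$. In the first case, the numerator is $|\sin\pi(r+\eta)(1-k/Q)|$, which tends to zero. In the second case, $|\hat c_k|\le(Q-k)/Q\to0$. Dominated convergence in $r$ gives $\|\hat\Phi_Q-1\|_2\to0$.

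When $Q\le2N$, each residue class modulo $N$ contains at most four frequencies of $\hat\Phi_Q-1$. So its norm in $L^2(\mu_N)$ also tends to zero. Finally, the samples of lengths $N$ and $Q$ differ by $o(N)$ consecutive terms. Parseval's identity and \eqref{cont} transfer both limits to $\hat\Phi_N$.
\end{proof}

We state the filtering step in dimension $d$, since it is used again in Section~\ref{sec:tiles}.

\begin{lemma}\label{lem:filter}
Let $x$ be an ergodic field with $|x_t|=1$, and let $L_j\to\infty$. Suppose that the periodograms of $x$ on $L_j\Omega$ converge almost surely in $L^1(\mu)$ to a nonrandom $\Psi$ that is positive almost everywhere. Then, for every nonnegative $\Phi\in L^1(\mu)$, there is a zero-mean ergodic field with spectral measure $\Phi\dd\mu$ for which $\|\hat\Phi_{L_j\Omega}-\Phi\|_1\to0$ almost surely.
\end{lemma}

\begin{proof}
By bounded convergence and \eqref{second}, the spectral measure of $x$ is $\Psi\dd\mu$. It has no atom at the origin, so $\E x_t=0$. Take any $W$ with $|W|^2=\Phi/\Psi$, and trigonometric polynomials $W_n\to W$ in $L^2(\Psi\dd\mu)$. Let $y^{(n)}$ be the output of the filter $W_n$ driven by $x$, and let $y$ be the mean-square limit of $y^{(n)}$. Then $y$ has zero mean and spectral measure $\Phi\dd\mu$. The fields $y$ and $y-y^{(n)}$ are stationary functions of $x$, hence ergodic.

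For fixed $n$, the transform $Y_L(\one_\Omega)$ of $y^{(n)}$ differs from $W_n$ times that of $x$ by $o(1)$ in $L^2(\mu)$. Indeed, only the $o(L^d)$ sites within a bounded distance of the boundary of $L\Omega$ contribute to the difference. So the periodograms of $y^{(n)}$ on $L_j\Omega$ converge almost surely in $L^1(\mu)$ to $|W_n|^2\Psi$.

If $\Omega\subset[-R,R]^d$, the pointwise ergodic theorem for cubes gives, almost surely,
\[
\limsup_{L\to\infty}L^{-d}\sum_{t\in L\Omega}|y_t-y_t^{(n)}|^2\le(2R)^d\,\E|y_0-y_0^{(n)}|^2 .
\]
As $n\to\infty$, the right side tends to zero and $|W_n|^2\Psi\to\Phi$ in $L^1(\mu)$. Parseval's identity and \eqref{cont} complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sizes}]
Clearly (c) implies (a).

Suppose that (a) holds and (b) fails. After exchanging the two sequences if necessary, $N_j'/N_j\to r\in(0,1)$. The windows $[0,N_j')$ and $[0,rN_j)$ differ by samples of expected energy $o(N_j)$. By \eqref{cont} and Theorem~\ref{thm:law}, $\E\,\tilde a_0(N_j')\to r^{1-\alpha}a_0<a_0$. This contradicts (a).

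Now assume (b). Let $M_1=\min\mathcal N$, and let $M_{j+1}$ be the least element of $\mathcal N$ exceeding $2M_j$. Separation implies that $M_{j+1}/M_j\to\infty$, and that $N/M_j\to1$ uniformly for $N\in\mathcal N\cap[M_j,M_{j+1})$. Discarding finitely many terms, we may assume that $M_1\ge2$ and $M_{j+1}\ge4M_j$. Put $q_{-1}=0$, $q_0=1$, and
\[
b_j=\lfloor M_j/q_{j-1}\rfloor,\qquad q_j=b_jq_{j-1}+q_{j-2}.
\]
By induction, $q_{j-1}\le M_j/2$, $|q_j-M_j|\le q_{j-1}$ and $q_j\le2M_j$. Hence $q_j/M_j\to1$ and $q_{j+1}/q_j\to\infty$. The $q_j$ are the denominators of the convergents of $\beta=[0;b_1,b_2,\dots]$. Lemma~\ref{lem:chirp}, and Lemma~\ref{lem:filter} with $\Psi=1$, give the first limit in (c). The second follows from the first.

For the third limit, note that both approximations in the proof of Lemma~\ref{lem:filter} also hold in $L^2(\mu_N)$. The boundary error is now $O(N^{-1/2})$ uniformly in $\theta$, and Parseval's identity holds on the grid. By Lemma~\ref{lem:chirp} and the continuity of $W_n$, the estimator $\hat a_k(N)$ computed from $y^{(n)}$ tends along $\mathcal N$ to $\int e^{ik\theta}|W_n|^{2\alpha}\dd\mu$. Let $n\to\infty$ and use \eqref{cont}.
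\end{proof}

\begin{example}[Cascade systems]
The identification procedure of \cite{ZZ} drives a cascade of $\nu$ identical stable rational filters with white noise, and uses $\alpha=1-1/\nu$. Take \eqref{chirp} as the input. Almost every $\beta$ has pairs of arbitrarily large consecutive partial quotients, so Lemma~\ref{lem:chirp} applies along a subsequence. The preceding proof, with $W$ equal to the transfer function of the cascade, gives $\hat a_k\to a_k$ along that subsequence. The \emph{corrected} estimator then tends to $a_k/\Gamma(1+\alpha)$, which for $\nu=2$ is too large by the factor $2/\sqrt\pi$. Thus the correction is not valid for every bounded, ergodic and uncorrelated input.
\end{example}

\section{Extension to Windows of Arbitrary Shape}\label{sec:tiles}

A window $\Omega$ \emph{tiles} if there is a countable set $\Lambda\subset\R^d$ such that almost every point of $\R^d$ lies in exactly one of the sets $\Omega+\lambda$, $\lambda\in\Lambda$. No periodicity of $\Lambda$ is required.

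\begin{theorem}\label{thm:tiles}
Let $\Omega\subset\R^d$ be a window.
\begin{itemize}
\item[(a)] If $\Omega$ does not tile, there is $\kappa(\alpha,\Omega)<1$ such that every strictly stationary field satisfying Assumption~\ref{ass} has
\[
\limsup_{L\to\infty}\E\,\tilde a_0(L\Omega)\le\kappa(\alpha,\Omega)\,a_0 .
\]
In particular, $\tilde a$ is not consistent along any sequence $L_j\to\infty$.
\item[(b)] If $\Omega$ tiles, there is a sequence $L_j\to\infty$ with the following property. For every nonnegative $\Phi\in L^1(\T^d)$, some zero-mean ergodic field with spectral measure $\Phi\dd\mu$ satisfies $\|\hat\Phi_{L_j\Omega}-\Phi\|_1\to0$ almost surely. In particular, $\tilde a_k(L_j\Omega)\to a_k$ almost surely for every $k$.
\end{itemize}
\end{theorem}

\subsection{From consistency to a tiling}

\begin{proof}[Proof of Theorem~\ref{thm:tiles}(a)]
Let $\kappa(\alpha,\Omega)$ be the supremum of $\rho_Z(\Omega)$ over homogeneous models. By Lemma~\ref{lem:model}, it is attained and it gives the stated bound. It remains to show that $\Omega$ tiles if a homogeneous model has $\rho_Z(\Omega)=1$. We may replace $\Omega$ by its interior.

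For every $s\in\mathbb Q^d$, Lemma~\ref{lem:rigid} applies to $\Omega-s$ and gives $\zeta_s\ne0$ and $\tau_s\in\Omega-s$. Let $g$ be the indicator of $(\Omega-s)\cap(\Omega-s')$. Computing $Z(g)$ and $Z(x_lg)$ from both windows gives
\[
\zeta_s\,g(\tau_s)=\zeta_{s'}\,g(\tau_{s'}),\qquad\zeta_s\,g(\tau_s)\,\tau_s=\zeta_{s'}\,g(\tau_{s'})\,\tau_{s'} .
\]
Fix an outcome for which all these countably many relations hold. If $\tau_{s'}\in\Omega-s$, then $g(\tau_{s'})=1$, and the relations force $\tau_s=\tau_{s'}$. Thus the set $T=\{\tau_s:s\in\mathbb Q^d\}$ meets each rational translate $\Omega-s$ in exactly one point.

Equivalently, each rational point lies in exactly one of the open sets $\Omega-\tau$, $\tau\in T$. These sets are therefore disjoint. Being disjoint translates of a bounded set of positive measure, they form a locally finite family. The union of their closures is then closed and dense, so it equals $\R^d$. Their boundaries have measure zero, and hence $\Omega$ tiles.
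\end{proof}

\subsection{From a tiling to a flat word}

For the converse, we use the tiling to color small cubes so that a typical translate of the window sees almost every color exactly once. Each color then receives its own frequency band.

A \emph{word of size $M$} is a function $w$ on $\Z_M^d$ with $|w|=1$, extended by zero to $\Z^d$. For finitely supported $w$, write $\F w(\theta)=\sum_tw(t)e^{-i\ip t\theta}$.

\begin{lemma}\label{lem:bands}
Fix $n$, and let $E_p=\{\theta\in\T^d:2\pi(p-1)/n\le\theta_1<2\pi p/n\}$ for $1\le p\le n$. There are words $u_1,\dots,u_n$ of size $M$ such that
\begin{equation}\label{bands}
\Big\|M^{-d}\Big|\sum_{p\in I}\chi_p(\theta)\,\F u_p(\ell\theta)\Big|^2-n\sum_{p\in I}\one_{E_p}(\ell\theta)\Big\|_1\longrightarrow0\qquad(M\to\infty),
\end{equation}
uniformly over sets $I\subset\{1,\dots,n\}$, integers $\ell\ge1$ and measurable functions $\chi_p$ of modulus one.
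\end{lemma}

\begin{proof}
For $0<\gamma\le1$, consider the sequence $e^{i\pi\gamma t^2/M}$, $0\le t<M$. For fixed $k$, its sample covariance $\hat c_k$ tends to $\int_0^1e^{2\pi i\gamma kx}\dd x$. Summing the geometric series gives
\[
|\hat c_k|\le\min\Big\{\frac1{2\gamma\min(k,M-k)},\,\frac{M-k}M\Big\},\qquad1\le k<M .
\]
Apply dominated convergence in $k$ for $k\le M/2$, and in $M-k$ for $k>M/2$. It shows that the periodogram tends to $\gamma^{-1}\one_{[0,2\pi\gamma)}$ in $L^2$.

Let $u_p$ be the tensor product of such sequences, with $\gamma=1/n$ in the first coordinate and $\gamma=1$ in the others, multiplied by $e^{2\pi i(p-1)t_1/n}$. Then $M^{-d/2}|\F u_p|\to\sqrt n\,\one_{E_p}$ in $L^2(\mu)$. The sets $E_p$ are disjoint and $\theta\mapsto\ell\theta$ preserves $\mu$, so \eqref{bands} follows from \eqref{cont}.
\end{proof}

\begin{lemma}\label{lem:word}
Suppose that $\Omega$ tiles, and let $0<\varepsilon<1$. There are integers $K,Q\ge2$ and a word $v$ of size $Q$ such that
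\begin{itemize}
\item[(i)] $\big\|Q^{-d}|\F v|^2-1\big\|_1\le\varepsilon$;
\item[(ii)] for all but a fraction $\varepsilon$ of the points $s\in\Z_Q^d$, there is a set $A_s\subset\Z_Q^d$ with
\[
A_s-s+[-1,1]^d\subset K\Omega,\qquad\Big\|\frac{|\F(v\one_{A_s})|^2}{K^d|\Omega|}-1\Big\|_1\le\varepsilon .
\]
\end{itemize}
\end{lemma}

\begin{proof}
Let $\delta=\varepsilon^2/16$, and let $\Lambda$ be a tiling set.

\emph{Step 1: the coloring.} For an integer $J$, let
\[
S=\{e\in\Z^d:e+[-1,1]^d\subset J\Omega\}=\{e_1,\dots,e_n\}.
\]
The boundary of $\Omega$ has measure zero, so we can fix $J$ with $(1-\delta/2)J^d|\Omega|\le n\le J^d|\Omega|$. For $\lambda\in\Lambda$ we have $S+\lfloor J\lambda\rfloor+[0,1)^d\subset J(\Omega+\lambda)$. Hence the sets $S+\lfloor J\lambda\rfloor$ are disjoint.

For an integer $B$, let $\lambda_1,\dots,\lambda_m$ be the points $\lfloor J\lambda\rfloor$ for which $J(\Omega+\lambda)\subset[0,B)^d$. These tiles cover the cube, up to a null set and a boundary layer of bounded width. We can therefore fix $B$ so large that $mn\ge(1-\delta)B^d$, and that $S+a\subset\Z_B^d$ for all but a fraction $\delta$ of the points $a\in\Z_B^d$.

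Call the sites $e_p+\lambda_q$ \emph{occupied}, and give $e_p+\lambda_q$ the color $p$. A translate $S+a$ contains each color at most once. Indeed, if $e_p+\lambda_q=e+a$ and $e_p+\lambda_{q'}=e'+a$ with $e,e'\in S$, then $e'+\lambda_q=e+\lambda_{q'}$, and so $q=q'$.

On average over $a\in\Z_B^d$, the set $(S+a)\cap\Z_B^d$ has at most $\delta n$ unoccupied sites. By Markov's inequality, all but a fraction $\delta+\sqrt\delta$ of the points $a$ are \emph{good}, in the sense that $S+a$ lies in $\Z_B^d$ and contains at least $(1-\sqrt\delta)n$ colors.

\emph{Step 2: the word.} Use Lemma~\ref{lem:bands} twice, to obtain words $u_1,\dots,u_n$ of size $M$ and words $u_1',\dots,u_m'$ of size $M'$. Put $Q=MBM'$ and $K=JM$, and define
\[
v^0\big(t+M(e_p+\lambda_q+Bb)\big)=u_p(t)\,u_q'(b),\qquad t\in\Z_M^d,\quad b\in\Z_{M'}^d .
\]
Set $v^0=0$ elsewhere. Obtain $v$ by replacing the zeros of $v^0$ in $\Z_Q^d$ with ones. The transform of $v^0$ factors as
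\[
\F v^0(\theta)=\Big(\sum_pe^{-iM\ip{e_p}\theta}\F u_p(\theta)\Big)\Big(\sum_qe^{-iM\ip{\lambda_q}\theta}\F u_q'(MB\theta)\Big).
\]
Apply \eqref{bands} to each factor. The first factor is bounded once $M$ is fixed. So, taking first $M$ and then $M'$ large, we get $\|Q^{-d}|\F v^0|^2-mn/B^d\|_1\le\delta$. Also $\|\F(v-v^0)\|_2^2\le\delta Q^d$. By \eqref{cont}, the norm in (i) is at most $2\delta+2\sqrt\delta\le\varepsilon$.

\emph{Step 3: the windows.} Write $s=r+M(a+Bb)$ with $r\in\Z_M^d$, $a\in\Z_B^d$ and $b\in\Z_{M'}^d$. Suppose that $a$ is good, and put
\[
A_s=\{t+M(e+a+Bb):t\in\Z_M^d,\ e\in S,\ e+a\text{ occupied}\}.
\]
Then $A_s-s+[-1,1]^d\subset M(S+[-1,1]^d)\subset K\Omega$. No color is repeated in $S+a$, so
\[
\F(v\one_{A_s})=\sum_{p\in I}\chi_p\,\F u_p,\qquad|\chi_p|=1,\qquad|I|\ge(1-\sqrt\delta)n .
\]
If $M$ was chosen large enough, \eqref{bands} bounds the norm in (ii) by
\[
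\delta+1-\frac{|I|}{J^d|\Omega|}\le2\delta+\sqrt\delta\le\varepsilon .\qedhere
\]
\end{proof}

\subsection{From flat words to an ergodic field}

We now multiply the words across scales. This is the construction of generalized Morse sequences, whose connection with flat polynomials is known from \cite{DL,Guenais}.

\begin{proof}[Proof of Theorem~\ref{thm:tiles}(b)]
Let $P_0=1$ and $w_0(0)=1$. Given a word $w_{j-1}$ of size $P_{j-1}$, apply Lemma~\ref{lem:word} with $\varepsilon_j=2^{-j}P_{j-1}^{-d}$ to obtain $K_j$, $Q_j$ and $v_j$. Put $P_j=P_{j-1}Q_j$ and $L_j=P_{j-1}K_j$, and define a word of size $P_j$ by
\[
w_j(t+P_{j-1}s)=w_{j-1}(t)\,v_j(s),\qquad t\in\Z_{P_{j-1}}^d,\quad s\in\Z_{Q_j}^d .
\]
The periodogram $\Psi_j=P_j^{-d}|\F w_j|^2$ satisfies $\Psi_j=\Psi_{j-1}f_j$, where
\[
f_j(\theta)=Q_j^{-d}|\F v_j(P_{j-1}\theta)|^2,\qquad\|f_j-1\|_1\le\varepsilon_j .
\]
Since $\Psi_{j-1}\le P_{j-1}^d$, we have $\|\Psi_j-\Psi_{j-1}\|_1\le2^{-j}$. Thus $\Psi_j$ converges in $L^1$ to $\Psi=\prod_jf_j$. Almost everywhere, no factor vanishes and $\sum_j|f_j-1|<\infty$. Hence $\Psi>0$ almost everywhere.

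Extend $w_n$ periodically, and put $x_t^{(n)}=w_n(t+U)$ with $U$ uniform on $\Z_{P_n}^d$. This field is strictly stationary. For $j\le n$, the word $w_n$ consists of copies of $w_j$ multiplied by constants of modulus one. Write
\[
U\bmod P_j=r+P_{j-1}s,\qquad r\in\Z_{P_{j-1}}^d .
\]
Then $s$ is uniform on $\Z_{Q_j}^d$. With probability at least $1-\varepsilon_j$, Lemma~\ref{lem:word}(ii) provides a set $A_s$, and
\[
A=P_{j-1}(A_s-s)+\Z_{P_{j-1}}^d-r\subset L_j\Omega .
\]
The product structure of $w_j$ gives
\[
\frac{|\F(x^{(n)}\one_A)(\theta)|^2}{L_j^d|\Omega|}=\Psi_{j-1}(\theta)\,\frac{|\F(v_j\one_{A_s})(P_{j-1}\theta)|^2}{K_j^d|\Omega|},
\]
which is within $2^{-j}$ of $\Psi_{j-1}$ in $L^1$. Parseval's identity and Lemma~\ref{lem:word}(ii) give $|A|\ge(1-\varepsilon_j)L_j^d|\Omega|$. So only $o(L_j^d)$ sites of $L_j\Omega$ lie outside $A$. By \eqref{cont}, there are numbers $\eta_j\to0$, independent of $n$, such that for every $n\ge j$ the field $x^{(n)}$ satisfies
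\begin{equation}\label{closed}
\mathbb P\big(\|\hat\Phi_{L_j\Omega}-\Psi\|_1\le\eta_j\big)\ge1-\varepsilon_j .
\end{equation}

The fields $x^{(n)}$ take values in the compact space of unimodular arrays. Let $x$ be a subsequential limit in law; it is strictly stationary. The event in \eqref{closed} is closed, so \eqref{closed} holds for $x$ and every $j$. By the Borel--Cantelli lemma, $\hat\Phi_{L_j\Omega}\to\Psi$ in $L^1$ almost surely. The same then holds under almost every ergodic component of the law of $x$. Choose one such component and apply Lemma~\ref{lem:filter}.
\end{proof}

\section{Conclusions}\label{sec:end}

No signal with a nonzero spectral density makes the uncorrected generalized cepstral estimator consistent, although its bias need not be the Gaussian one. For the integral form, the exceptions along subsequences have exact descriptions. The possible sets of sample sizes are the separated sets, and the possible windows are the translational tiles.

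Three questions are left open. The constants $\kappa$ come from compactness, apart from Remark~\ref{rem:explicit}, and their best values are unknown. For the $N$-point grid estimator we proved general inconsistency and the sufficiency of separation, but we did not classify all possible sets of sample sizes. Finally, the scales in Theorem~\ref{thm:tiles}(b) are supplied by the construction, and we do not know whether every separated set of scales works for every tile.

\end{document}
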